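# Codebook Size for Softmax Sampling with Inverted Multi-Index: Constructions and Lower Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The MIDX sampler of Chen et al. (2025) approximates a softmax over $N$ classes by quantizing the class embeddings with $B$ codebooks of $K$ codewords. Its Kullback–Leibler (KL) guarantee depends on the largest residual logit. For embeddings in the unit ball of $\mathbb R^D$ and queries of norm at most $R$, that guarantee needs $K$ of order $R^{D/B}$ in the worst case. We ask how much is gained when codewords and assignments are chosen for the divergence itself.

We fix $D=Bd$ with $B\ge2$ and $d\ge3$, let $R\to\infty$ with $N\ge R^D$ polynomial in $R$, require constant accuracy on worst-case embeddings and queries, and ignore logarithmic factors. For product quantization, the optimal size is $R^{(3D-2)/8}$ when $B=2$, $R^{D/3-1/4}$ when $B=3$, and $R^{D/B}$ when $B\ge4$. Its exponent can therefore be improved exactly when $B\le3$. If a rotation is allowed, $R^{D/(B+1)}$ codewords suffice for every $B$. No additive quantizer, and hence no residual quantizer, can go below $R^{(D-1)/(B+1)}$. When the logits and the proposal carry per-class offsets, the exponent $D/(B+1)$ is exact.

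## 1 Introduction

Language models, recommenders and extreme classifiers all normalize scores over a large set of classes. Sampled softmax avoids this cost by drawing a few classes from a proposal distribution, and its accuracy depends on how closely the proposal follows the softmax. Chen et al. (2025) obtain a proposal from an inverted multi-index. Their MIDX sampler replaces each class embedding by a combination of $B$ codewords and samples from the softmax of the quantized logits.

Their Theorem 5 bounds the divergence of the proposal $Q$ from the softmax $P$ by the vector $\tilde o$ of residual logits:

$$\mathcal D_{KL}[Q\Vert P]\le 2\Vert\tilde o\Vert_\infty. \tag{1}$$

The same divergence enters their generalization bound. They try to reduce it by replacing product quantization with residual quantization, and by learning codewords with a divergence loss. Both changes help in their experiments. Yet the worst-case value of the right side of (1) has order $RK^{-B/D}$ for either quantizer, however well the codewords are chosen. This leaves open whether the two changes can improve the rate.

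We answer this question for worst-case embeddings and queries in fixed dimension. A logit may be inaccurate on queries for which its class is far below the best class. Each class therefore tolerates an ellipsoid of reconstruction errors, and convexity prevents many distinct ellipsoids from being very small. Random codebooks reach the large ellipsoids, and the remaining ones can be stored as exceptions.

Our contributions are listed below. They assume fixed $D=Bd$ with $B\ge2$ and $d\ge3$, freely chosen assignments of classes to codewords, and $R^D\le N\le R^{O(1)}$. Sizes refer to constant accuracy and omit logarithmic factors.

- We construct a rotated product quantizer with $K=R^{D/(B+1)}$. With $B$ codebooks, it attains the rate that (1) certifies for $B+1$.
- We determine the optimal exponent for product quantization without rotation. It beats $D/B$ for two or three codebooks and equals $D/B$ for four or more.
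- We prove that additive quantizers need $K\ge R^{(D-1)/(B+1)}$ in the model of Chen et al., which leaves a gap of $1/(B+1)$ in the exponent. With per-class offsets, the lower bound becomes $R^{D/(B+1)}$ and matches the construction.

## 2 Related Work

This section reviews softmax samplers, quantizers for inner products, and the geometric ideas that our proofs use.

### 2.1 Efficient Softmax

Adaptive proposals go back to Bengio and Senécal (2008), and kernel proposals to Blanc and Rendle (2018) and Rawat et al. (2019). The multi-index proposal is due to Chen et al. (2022, 2025), whose bound (1) is the closest earlier result. Bendada and Salha-Galvan (2026) correct two-level sampling for cluster size and dispersion, given a partition. Cavalcanti and Wilson (2026) use the KL geometry of a softmax layer to allocate quantization rate across features and classes. To our knowledge, the worst-case dependence of the optimal divergence on the codebook size of a multi-index has not been determined before.

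### 2.2 Quantization for Inner Product Search

We consider product quantization (Jégou et al., 2011), its rotated form (Ge et al., 2013), and additive quantization (Babenko and Lempitsky, 2014). Guo et al. (2020) introduced the idea of measuring quantization error anisotropically, with more weight on the queries for which an item scores highly. Our ellipsoids are a worst-case version of that idea, shaped by the convex hull of all classes.

Squared error behaves differently from the divergence. Fang et al. (2026) show that vector, product and scalar quantization have the same worst-case squared error up to constants. For Gaussian data, Liberty et al. (2026) show that the principal axes give the best rotation for product quantization. In our setting the quantizers have different exponents, and a random rotation is enough to obtain the improved one.

### 2.3 Approximation of Convex Bodies

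Dudley (1974) and Bronshteyn and Ivanov (1975) showed that approximating a convex body takes far fewer points or halfspaces than covering it. Arya et al. (2020) proved that a convex body in $\mathbb R^n$ has $O(\min\{\varepsilon/v,\,v/\varepsilon^n\})$ disjoint Macbeath regions of width $\varepsilon$ and volume $v$. The first bound in our Lemma 3 is a barrier version of their principle. We also need a bound for coordinate projections. Covers by Macbeath ellipsoids appear in Abdelkader and Mount (2026). Sampling at random and repairing the misses is a classical device, used for polytope approximation by Naszódi et al. (2020).

Our product lower bound adapts Whitney's (1935) example of a function that varies along an arc of critical points. It also uses a discrete analogue of the univalence theorem of Gale and Nikaido (1965). Our additive lower bound counts sign patterns in the manner of Warren (1968).

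## 3 Preliminaries

Throughout, $D=Bd$ with $B\ge2$ and $d\ge3$. Positive constants $c,C,K_0$ depend only on $D$ and may change between lines. Norms are Euclidean unless marked, and logarithms are natural.

### 3.1 Softmax and the MIDX Proposal

Classes have embeddings with $\Vert q_i\Vert\le1$, and queries satisfy $\Vert z\Vert\le R$. An index gives each class a reconstruction $\hat q_i$. The softmax is $P(i|z)\propto e^{o_i}$, the proposal is $Q(i|z)\propto e^{\hat o_i}$, and $\tilde o_i=o_i-\hat o_i$. We treat two models together.

- **Plain model** (Chen et al., 2025). Here $o_i=z^\top q_i$ and $\hat o_i=z^\top\hat q_i$. Put $n=D$, $x_i=q_i$, $\hat x_i=\hat q_i$ and $u=z$.
- **Offset model.** Here $o_i=z^\top q_i+\beta_i$ with $|\beta_i|\le R$, and $\hat o_i=z^\top\hat q_i+\hat\beta_i$, where the index chooses arbitrary reals $\hat\beta_i$. Put $n=D+1$, $x_i=(q_i,\beta_i/R)$, $\hat x_i=(\hat q_i,\hat\beta_i/R)$ and $u=(z,R)$.

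Offsets do not slow the sampler. They replace its uniform last stage by the static weights $e^{\hat\beta_i}$, and each cell size by the total weight of the cell. In both models $o_i=u^\top x_i$, $\hat o_i=u^\top\hat x_i$, $\Vert x_i\Vert\le\sqrt2$ and $\Vert u\Vert\le2R$.

### 3.2 Inverted Multi-Index

An index has $B$ codebooks $\mathcal C_l$, each with at most $K$ codewords. We distinguish three types.

- **Product (pq):** $\hat q_i\in\mathcal C_1\times\dots\times\mathcal C_B$, with $\mathcal C_l\subset\mathbb R^d$.
- **Rotated product (rot):** $U\hat q_i\in\mathcal C_1\times\dots\times\mathcal C_B$ for one orthogonal matrix $U$.
- **Additive (add):** $\hat q_i\in\mathcal C_1+\dots+\mathcal C_B$, with $\mathcal C_l\subset\mathbb R^D$.

Each type contains the previous one, and residual quantizers are additive. A class need not be assigned to its nearest reconstruction, since the MIDX sampling procedure works for any assignment. For a type $T$, define

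$$\mathcal E_T(K,N,R)=\sup_{N\text{ classes}}\ \inf_{\text{index of type }T}\ \sup_{\Vert z\Vert\le R}\mathcal D_{KL}[Q(\cdot|z)\Vert P(\cdot|z)].$$

A grid in each block and (1) give $\mathcal E_T\le CRK^{-B/D}$. For $N>K^B$, (1) can give nothing better. Indeed, the unit ball contains $K^B+1$ points at mutual distance at least $cK^{-B/D}$, and two of them must share a reconstruction.

### 3.3 Two Standard Tools

Every bounded open convex set $G\subset\mathbb R^n$ has a $\nu$-self-concordant barrier $F$ with $\nu=O(n)$ (Nesterov and Nemirovskii, 1994, Theorem 2.5.1). Write $\xi=\nabla F$, $H=\nabla^2F\succ0$ and $\Vert y\Vert_x^2=y^\top H(x)y$. For $x\in G$, the following hold (Nesterov, 2004, Sections 4.1–4.2).

- **(F1)** If $\rho=\Vert y-x\Vert_x<1$, then $y\in G$ and $(1-\rho)^2H(x)\preceq H(y)\preceq(1-\rho)^{-2}H(x)$.
- **(F2)** $\xi(x)^\top(y-x)\le\nu$ for all $y\in G$.
- **(F3)** $\xi(x)\xi(x)^\top\preceq\nu H(x)$.

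We also use the ellipsoid formula of Furstenberg and Tzkoni (1971) in matrix form. If $\Sigma\succ0$ is $D\times D$, $U$ is a Haar-random orthogonal matrix and $\emptyset\ne I\subseteq[D]$, then

$$\mathbb E\Big[\det\big((U\Sigma U^\top)_{II}\big)^{-D/2}\Big]=(\det\Sigma)^{-|I|/2}. \tag{2}$$

## 4 Sampling with a Gap-Aware Multi-Index

Fix $0<\varepsilon\le1/3$ and $0<\eta\le1/2$.

### 4.1 Gap-Aware Accuracy

The *gap* of class $i$ is $g_i(u)=\max_j u^\top x_j-u^\top x_i$. An index is *$(\varepsilon,\eta)$-accurate* if

$$|u^\top(x_i-\hat x_i)|\le\eta\big(\varepsilon\Vert u\Vert+g_i(u)\big)\qquad\text{for all } i \text{ and all } u\in\mathbb R^n. \tag{3}$$

This condition controls the KL divergence. It also controls $d_2(P\Vert Q)=\sum_iP_i^2/Q_i$, the quantity in the gradient bias bound of Chen et al. (2025, Theorem 6).

**Lemma 1.** *For an $(\varepsilon,\eta)$-accurate index and every $\Vert z\Vert\le R$, both $\mathcal D_{KL}[Q\Vert P]$ and $\log d_2(P\Vert Q)$ are at most $\eta(8R\varepsilon+3\log N)$.*

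*Proof.* Put $\tau=2\eta R\varepsilon$, so that $|\tilde o_i|\le\tau+\eta g_i$. Write $P_i=e^{-g_i}/Z$ and $Q_i=e^{-g_i-\tilde o_i}/\hat Z$. Some gap is zero, so $Z\ge1$ and $\hat Z\ge e^{-\tau}$. The entropies of $P$ and $Q$ are at most $\log N$, which gives

$$\mathbb E_Pg\le\log N,\qquad \tfrac12\mathbb E_Qg-2\tau\le\mathbb E_Q[g+\tilde o]+\log\hat Z\le\log N.$$

Consequently

$$\mathcal D_{KL}[Q\Vert P]+\mathcal D_{KL}[P\Vert Q]=\mathbb E_P\tilde o-\mathbb E_Q\tilde o\le2\tau+\eta(3\log N+4\tau)\le4\tau+3\eta\log N.$$

By Hölder's inequality, $\sum_ie^{-g_i\pm\tilde o_i}\le e^\tau\sum_ie^{-(1-\eta)g_i}\le e^\tau N^\eta Z$. Hence $d_2=\hat ZZ^{-2}\sum_ie^{-g_i+\tilde o_i}\le e^{2\tau}N^{2\eta}$. ∎

### 4.2 Tolerance Ellipsoids

Let $G_0$ be the convex hull of the $x_i$, and let $G$ be its open $\varepsilon$-neighborhood. Then $G$ lies in the ball of radius 2. Take a barrier on $G$ as in Section 3.3, put $\rho=\eta/5$, and define

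$$E_i=\{y:\Vert y-x_i\Vert_{x_i}\le\rho\}.$$

Choose a maximal set $\mathcal J\subseteq[N]$ whose ellipsoids are pairwise disjoint. Every $E_i$ meets some $E_j$ with $j\in\mathcal J$. We call one such $j$ the *representative* of $i$.

**Lemma 2.** *If $j$ represents $i$, then any $\hat x_i\in E_j$ satisfies (3).*

*Proof.* Take $p\in E_i\cap E_j$. Applying (F1) twice, through $p$, gives $\Vert\cdot\Vert_{x_i}\le2\Vert\cdot\Vert_{x_j}$. Therefore

$$\Vert\hat x_i-x_i\Vert_{x_i}\le\rho+2\Vert\hat x_i-p\Vert_{x_j}\le5\rho=\eta.$$

By (F1), both points $x_i\pm(\hat x_i-x_i)/\eta$ lie in $\overline G$. On $\overline G$, the function $y\mapsto u^\top(y-x_i)$ is at most $g_i(u)+\varepsilon\Vert u\Vert$. ∎

For nonempty $I\subseteq[n]$, put

$$\lambda_I(x)=\det\big((H(x)^{-1})_{II}\big)^{-1/2}.$$

The projection of $E_j$ onto the coordinates in $I$ has volume $\rho^{|I|}/\lambda_I(x_j)$ times that of the unit ball of $\mathbb R^I$. The next lemma shows that few of these projections are small.

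**Lemma 3.** *We have $\sum_{j\in\mathcal J}\lambda_{[n]}(x_j)\le C\eta^{-n}\varepsilon^{-n}$. For every nonempty $I\subsetneq[n]$,*

$$\sum_{j\in\mathcal J}\lambda_I(x_j)\le C\eta^{-n}\varepsilon^{-(n+|I|-1)/2}\log(1/\varepsilon).$$

*In particular, in both models, $\sum_{j\in\mathcal J}\lambda_{[D]}(x_j)\le C\eta^{-n}\varepsilon^{-D}\log(1/\varepsilon)$.*

For $S\subseteq[B]$, let $I_S\subseteq[D]$ be the coordinates of the blocks in $S$.

**Lemma 4.** *Let $E\subseteq[-2,2]^D$ be an ellipsoid, and let $p_S$ be the fraction of $[-2,2]^{I_S}$ covered by its projection. In each block, draw $K_1$ codewords uniformly from $[-2,2]^d$, all independently. Their product set misses $E$ with probability at most $C\sum_{S\ne\emptyset}(K_1^{|S|}p_S)^{-1}$.*

Both lemmas are proved in Appendix B.1.

### 4.3 Codebook Construction

Let $E_j'$ be the projection of $E_j$ onto the first $D$ coordinates.

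**Algorithm 1 (random codebooks with exceptions).**

1. Take $U$ to be the identity for type pq, and Haar-random for type rot.
2. Perform the draw of Lemma 4 independently $B$ times, and pool the codewords of each block.
3. Call $j\in\mathcal J$ an *exception* if the pooled product set misses $UE_j'$. For each exception, add the $B$ blocks of $Uq_j$ to the codebooks.
4. For each $j\in\mathcal J$, choose a point of $E_j$ whose first $D$ coordinates, multiplied by $U$, lie in the product set. Use it as $\hat x_i$ for every class represented by $j$.

Define

$$\kappa_{\rm pq}=\min\Big\{d,\ \frac{n+d-1}{4}\Big\}.$$

**Theorem 1.** *In either model, every set of classes has an $(\varepsilon,\eta)$-accurate index with*

$$K\le C\eta^{-n}\varepsilon^{-\kappa}\log(1/\varepsilon),$$

*where $\kappa=\kappa_{\rm pq}$ for type pq, and $\kappa=D/(B+1)$ for types rot and add.*

*Proof.* By Lemma 2, Algorithm 1 always returns an accurate index. Each codebook has at most $BK_1$ codewords, plus one for each exception. For an exponent $\kappa'$ specified below, take $K_1=\lceil\eta^{-n}\varepsilon^{-\kappa'}\log(1/\varepsilon)\rceil$. We show that the expected number of exceptions is at most $CK_1$, so that some outcome has $K\le CK_1$.

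*Product type.* Take $\kappa'=(n+d-1)/4$. By Lemmas 3 and 4, the expected number of exceptions is at most

$$C\sum_{S\ne\emptyset}\frac{\sum_j\lambda_{I_S}(x_j)}{(K_1\eta^d)^{|S|}}\le C\sum_{s=1}^BK_1^{-s}\eta^{-sd-n}\varepsilon^{-\gamma_s}\log(1/\varepsilon), \tag{4}$$

where $\gamma_s=(n+sd-1)/2$ for $s<B$ and $\gamma_B=D$. We have $sd+n\le(s+1)n$. Moreover,

$$4\big((s+1)\kappa'-\gamma_s\big)=(s-1)(n-1-d)\ge0\quad(s<B),$$

$$4\big((B+1)\kappa'-D\big)\ge d(B-1)^2-(B+1)\ge0.$$

So every summand on the right of (4) is at most $K_1$. This gives the exponent $(n+d-1)/4$. The exponent $d$ comes from an $(\eta\varepsilon/\sqrt B)$-net in each block, with any offsets stored exactly.

*Rotated type.* Take $\kappa'=D/(B+1)$. Put

$$\Sigma_j=(H(x_j)^{-1})_{[D][D]},\qquad \alpha_{j,S}=\det\big((U\Sigma_jU^\top)_{I_SI_S}\big)^{-1/2},\qquad t_{j,S}=\frac{\alpha_{j,S}}{(K_1\eta^d)^{|S|}}.$$

An exception is missed by all $B$ draws. Given $U$, this has probability at most

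$$\min\Big\{1,C\sum_{S\ne\emptyset}t_{j,S}\Big\}^B\le C\sum_{S\ne\emptyset}\min\{1,t_{j,S}\}^B\le C\sum_{S\ne\emptyset}t_{j,S}^{B/|S|}.$$

Since $B/|S|=D/|I_S|$, Jensen's inequality and (2) give

$$\mathbb E\,\alpha_{j,S}^{B/|S|}\le\big(\mathbb E\,\alpha_{j,S}^D\big)^{1/|I_S|}=\lambda_{[D]}(x_j).$$

By Lemma 3, the expected number of exceptions is at most

$$CK_1^{-B}\eta^{-D-n}\varepsilon^{-D}\log(1/\varepsilon)\le CK_1.$$

The resulting index is also additive. ∎

### 4.4 Complexity Analysis

The sampling procedure is unchanged. With two codebooks, it draws $M$ classes in time $O(KD+K^2+M)$, plus $O(D^2)$ to rotate the query. For constant accuracy and $N$ polynomial in $R$, the rotated construction lowers the worst-case $K^2$ term from $R^D$, as required by (1), to $R^{2D/3}$ up to logarithms. Theorem 1 is an existence result, and we make no claim about the time needed to build the index.

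## 5 Theoretical Analysis

We now prove the lower bounds and combine them with Theorem 1.

### 5.1 Bias from Softmax Distribution

Call a set of $N\ge4$ classes *$\mu$-hard* for a given type and size $K$ if every such index has a query $\Vert z\Vert\le R$ with the following property: one class $i$ exceeds all other true logits by at least $\mu$, but $Q(i|z)\le1/2$.

At that query, $1-P(i|z)\le Ne^{-\mu}$. Data processing with the event $\{i\}$ gives $\mathcal D_{KL}[Q\Vert P]\ge-\frac12\log(1-P(i|z))-\log2$. Therefore

$$\mathcal D_{KL}[Q\Vert P]\ge\frac\mu2-\log N,\qquad \mathrm{TV}(P,Q)\ge\frac12-Ne^{-\mu}. \tag{5}$$

We build hard classes from affine functions. Put $r=n-1$. A *family* is a list of functions $f_i(w)=w^\top y_i+t_i$, $i\le N_0$, on a box $W=\prod_k[-W_k,W_k]\subset\mathbb R^r$. It has *height* $\Lambda\ge1$ if all $|f_i|\le\Lambda$ on $W$. Class $i$ *leads* at $w\in W$ if $f_i(w)\ge f_j(w)+1$ for every $j\ne i$.

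A second list $\hat f_i(w)=w^\top\hat y_i+\hat t_i$ is *faithful* if, whenever a class leads at $w$, it is the unique maximizer of $\hat f_i(w)$. Comparing two classes at two points eliminates the intercepts of a faithful list:

$$i\text{ leads at }w-v\ \text{ and }\ j\ne i\text{ leads at }w+v\quad\Longrightarrow\quad v^\top(\hat y_j-\hat y_i)>0. \tag{6}$$

**Lemma 5.** *Take a family of height $\Lambda$, let $N\ge\max\{N_0,4\}$, and put $\mu=R/(2\sqrt n\Lambda)$.*

1. *If the slopes of every faithful list take more than $K$ values in their first $d$ coordinates, then some set of $N$ classes is $\mu$-hard for type pq.*
2. *If no faithful list has all its slopes in a sum of $B$ sets of size at most $K$, then some set of $N$ classes is $\mu$-hard for type add.*

*Proof.* Pad the family to $N$ members with the constant function $-2\Lambda$. All leaders remain leaders. Define

$$\phi_i=\frac{(W_1y_{i1},\dots,W_ry_{ir},t_i)}{2\Lambda},\qquad \psi(w)=\frac R{\sqrt n}\Big(\frac{w_1}{W_1},\dots,\frac{w_r}{W_r},1\Big).$$

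Then $\Vert\phi_i\Vert\le\Vert\phi_i\Vert_1=\max_W|f_i|/(2\Lambda)\le1$ and $\Vert\psi(w)\Vert\le R$. In the plain model, take $q_i=\phi_i$ and $z=\psi(w)$. In the offset model, take their first $D$ coordinates and set $\beta_i=R\phi_{in}/\sqrt n$. In both cases $o_i=\mu f_i(w)$.

For any index, $\hat f_i=\hat o_i/\mu$ is affine in $w$, with slopes $\hat y_{ik}=2\Lambda\hat q_{ik}/W_k$ for $k\le r$. These slopes inherit the product or additive structure of the index. By hypothesis, the first $N_0$ functions do not form a faithful list. So at some $w$, a leader $i$ has $\hat o_i\le\hat o_j$ for some $j\ne i$, which forces $Q(i|z)\le1/2$. ∎

Both lower bounds use the following notion. Let $\mathcal A\subset\mathbb Z^s$ be a product of integer intervals. A map $\varphi:\mathcal A\to\mathbb R^s$ is *ordered* if

$$v^\top\big(\varphi(a+v_ke_k)-\varphi(a)\big)>0$$

for all $v\in\{\pm1\}^s$ and all $k$, whenever both points lie in $\mathcal A$. Summing along a shortest lattice path gives

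$$a\ne b\ \text{ and }\ v_k(b_k-a_k)\ge0\text{ for all }k\quad\Longrightarrow\quad v^\top(\varphi(b)-\varphi(a))>0. \tag{7}$$

In particular, an ordered map is injective.

### 5.2 Product Quantization

We will force every class to use its own codeword in the first block. A *chain with $p$ helpers* is a family $f_1,\dots,f_s$ in variables $(w,\omega)\in\mathbb R\times\mathbb R^p$ with two properties.

- Each $j$ has a *rest point* $(w,\omega)$, meaning that $j$ leads at both $(w-1,\omega)$ and $(w+1,\omega)$.
- Each $j<s$ has a *switch point* $(w,\omega)$, meaning that $j$ leads at $(w-1,\omega)$ and $j+1$ leads at $(w+1,\omega)$.

Helper coordinates allow longer chains at nearly the same height. The next lemma is proved in Appendix B.2.

**Lemma 6.** *For every even $\ell\ge2$ and $p\in\{0,1,2\}$, there is a chain with $p$ helpers, length $2^{\ell(2+p)/2}$ and height $O(\ell^24^\ell)$.*

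**Theorem 2.** *In either model, let $K\ge K_0$ and $N\ge K^2$. Some set of $N$ classes is $\mu$-hard for type pq with $\mu=cRK^{-1/\kappa_{\rm pq}}/\log^2K$.*

*Proof.* Choose $p_1,\dots,p_d\in\{0,1,2\}$ with sum $\min\{2d,r-d\}$. Give each coordinate $w_k$ of the first block its own $p_k$ helpers $\omega_k$, taken from the other $r-d$ coordinates. Let $f^{(k)}$ be the corresponding chain from Lemma 6. For each tuple $a=(a_1,\dots,a_d)$ of chain positions, define

$$f_a=\sum_{k=1}^df^{(k)}_{a_k}(w_k,\omega_k).$$

This family has $N_0=4^{\ell\kappa_{\rm pq}}$ members and height $C\ell^24^\ell$. A tuple leads whenever all its entries lead in their chains.

Consider a faithful list, a vector $v\in\{\pm1\}^d$, and tuples $a$ and $b=a+v_ke_k$. In chain $k$, take the switch point between $a_k$ and $b_k$. In every other chain $l$, take the rest point of $a_l$. Subtracting $v$ from the first block of this point makes $a$ lead, and adding $v$ makes $b$ lead. By (6), the map from $a$ to the first $d$ coordinates of $\hat y_a$ is ordered. It therefore takes $N_0$ different values.

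Let $\ell$ be the least even integer with $N_0>K$. Then $N_0\le CK\le N$, and the height is at most $CK^{1/\kappa_{\rm pq}}\log^2K$. Lemma 5 completes the proof. ∎

### 5.3 Residual and Additive Quantization

**Theorem 3.** *In either model, let $K\ge K_0$ and $N\ge K^2$. Some set of $N$ classes is $\mu$-hard for type add, and hence for type rot, with $\mu=cR(K^{B+1}\log K)^{-1/(n-1)}$.*

*Proof.* We construct more distinguishable families than additive indexes can represent.

*The families.* Let $m$ and $L$ be large integers. Put $\mathcal A=\{0,\dots,m-1\}^r$, $N_0=m^r$, and

$$\Gamma=\{\gamma\in L^{-1}\mathbb Z^r:\Vert\gamma\Vert_1\le1/16\}.$$

Then $c_1L^r\le|\Gamma|\le L^r$, where $c_1>0$ depends only on $r$. A *configuration* consists of a bijection $\pi:\mathcal A\to[N_0]$ and points $p_a=a+\gamma_a$. Here $\gamma_a\in\Gamma$ is arbitrary if $a_1,a_2\ge1$, and $\gamma_a=0$ otherwise. There are at least $N_0!\,|\Gamma|^{N_0(1-2/m)}$ configurations. Each defines a family of height $CLm^2$:

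$$f_{\pi(a)}(w)=64L\big(\Vert w\Vert^2-\Vert w-p_a\Vert^2\big),\qquad w\in[-m,m]^r.$$

For lattice neighbors $a,b$, every faithful list satisfies

$$\Vert v\Vert\le\tfrac18\ \text{ and }\ v^\top(p_b-p_a)\ge\tfrac1{128L}\quad\Longrightarrow\quad v^\top(\hat y_{\pi(b)}-\hat y_{\pi(a)})>0. \tag{8}$$

To see this, consider the points $(p_a+p_b)/2\pm v$. They are within $11/16$ of $p_a$ and $p_b$, and at distance at least $\sqrt5/2-1/4$ from every other $p_{a'}$. The squares of these two bounds differ by more than $1/4$, so all other classes trail by at least 1. At the same points, $f_{\pi(b)}-f_{\pi(a)}=\pm128L\,v^\top(p_b-p_a)$. Thus (6) gives (8).

*Signatures.* Write $\bar\Delta=\Delta/\Vert\Delta\Vert$. Let $V$ consist of the vectors in $\{\pm1\}^r/(8\sqrt r)$, together with

$$v(\Delta,\Delta')=\frac{\bar\Delta-\bar\Delta'}{8\Vert\bar\Delta-\bar\Delta'\Vert}$$

for all nonparallel $\Delta,\Delta'\in e_k+\Gamma-\Gamma$ and $k\in\{1,2\}$. Then $|V|\le2^r+2|\Gamma|^4$. The *signature* of a list records the signs of $v^\top(\hat y_j-\hat y_i)$ for all $v\in V$ and all $i,j$.

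Suppose that configurations $(\pi,p)$ and $(\pi',p')$ have faithful lists $\hat y,\hat y'$ with the same signature. We show that the configurations are equal.

For $v\in\{\pm1\}^r$ and $b=a+v_ke_k$, we have $v^\top(p_b-p_a)\ge7/8$. By (8), applied to $v/(8\sqrt r)$, the maps $a\mapsto\hat y_{\pi(a)}$ and $a\mapsto\hat y'_{\pi'(a)}$ are ordered. Put $\sigma=\pi'^{-1}\circ\pi$, and take $b=a+e_k$. Suppose that $\sigma(b)_k\le\sigma(a)_k$. Choose signs $v$ with $v_k=1$ and $v_l(\sigma(a)_l-\sigma(b)_l)\ge0$ for all $l$. Then (7) gives

$$v^\top(\hat y_{\pi(b)}-\hat y_{\pi(a)})>0>v^\top(\hat y'_{\pi(b)}-\hat y'_{\pi(a)}),$$

which contradicts equality of signatures. So $\sigma(\cdot)_k$ strictly increases along every lattice line in direction $k$. Each line has $m$ points, so $\sigma(a)_k=a_k$. Hence $\pi=\pi'$.

Next suppose that $p\ne p'$. Let $b$ be the lexicographically first site where they differ, so that $b_1,b_2\ge1$. Put $\zeta=p'_b-p_b$, which has norm at least $1/L$. Choose $k\in\{1,2\}$ with $|\zeta_k|\le\Vert\zeta\Vert/\sqrt2$, and put $a=b-e_k$. Then $p_a=p'_a$. The vectors $\Delta=p_b-p_a$ and $\Delta'=\Delta+\zeta$ have norms in $[1/2,2]$.

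The vector $\zeta$ makes an angle of at least $45^\circ$ with the line $\mathbb Re_k$, while $\Delta$ makes an angle below $15^\circ$ with it. So $\Delta'$ is at distance at least $\Vert\zeta\Vert/2$ from $\mathbb R\Delta$, and

$$\Vert\bar\Delta-\bar\Delta'\Vert\ge\sin\angle(\Delta,\Delta')\ge\frac1{4L}.$$

For $v=v(\Delta,\Delta')$, we have $v^\top\bar\Delta=-v^\top\bar\Delta'=\Vert\bar\Delta-\bar\Delta'\Vert/16$. Thus (8) applies to $v$ in the first configuration and to $-v$ in the second. The signatures differ, a contradiction.

*Counting.* Consider lists whose slopes lie in a sum of $B$ sets of size at most $K$. There are at most $K^{BN_0}$ assignments of classes to codewords. For a fixed assignment, the signature is the sign vector of $T=|V|N_0^2$ linear forms in the $BKr$ codeword coordinates. The standard face count for hyperplane arrangements bounds the number of such vectors by $\sum_{i\le BKr}2^i\binom Ti\le(2T+1)^{BKr}$. If every configuration had a faithful list of this form, we would have

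$$N_0!\,|\Gamma|^{N_0(1-2/m)}\le K^{BN_0}(2T+1)^{BKr}. \tag{9}$$

Take $m=\lceil(K\log K)^{1/r}\rceil$ and $L=\lceil C_1(K^B/N_0)^{1/r}\rceil$. Both tend to infinity with $K$. For fixed $C_1$ and large $K$, we have $|\Gamma|\le K^B$, $|\Gamma|^{2/m}\le2$ and $2T+1\le K^{4B+3}$. Taking $N_0$-th roots in (9), and using $N_0!\ge(N_0/e)^{N_0}$, yields

$$\frac{c_1C_1^r}{2e}\le e^{Br(4B+3)}.$$

This is false for a large enough constant $C_1$, so some configuration has no faithful additive list. Its height is $CLm^2\le C(K^{B+1}\log K)^{1/r}$, and $N_0\le K^2$. Lemma 5 completes the proof. ∎

### 5.4 Minimax Divergence and Codebook Size

For type pq, put $\kappa^-=\kappa^+=\kappa_{\rm pq}$. For types rot and add, put $\kappa^-=(n-1)/(B+1)$ and $\kappa^+=D/(B+1)$.

**Theorem 4.** *Fix $D=Bd$ with $B\ge2$ and $d\ge3$, either model, and a type $T$.*

1. *For all $K\ge K_0$, $N\ge K^2$ and $R>0$,*

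$$c\,\frac{RK^{-1/\kappa^-}}{\log^2K}-\log N\ \le\ \mathcal E_T(K,N,R)\ \le\ CRK^{-1/\kappa^+}\log K+2\log N.$$

2. *Fix $\delta\in(0,1/2]$ and $A\ge D$, and let $R\to\infty$ with $R^D\le N\le R^A$. The least $K$ with $\mathcal E_T(K,N,R)\le\delta$ satisfies*

$$R^{\kappa^-}(\log R)^{-O(1)}\le K\le R^{\kappa^+}(\log R)^{O(1)}.$$

*Part 2 also holds with $\log d_2(P\Vert Q)$ in place of the KL divergence.*

*Proof.* The lower bound in part 1 follows from (5) and Theorems 2 and 3. For the upper bound, take $\eta=1/2$ and $\varepsilon=C'K^{-1/\kappa^+}\log K$ with a large constant $C'$. Since $\kappa^+\ge1$, Theorem 1 uses at most $K$ codewords per codebook, and Lemma 1 applies.

For the upper bound in part 2, use the same two results with $\varepsilon=1/R$ and $\eta=\delta/(8+3\log N)$. For the lower bound, take $K=\lfloor(R/\log^4R)^{\kappa^-}\rfloor$. Then $K^2\le R^D\le N$, and Theorems 2 and 3 give $\mu\ge c\log^2R$. By (5), the KL divergence tends to infinity and $\mathrm{TV}\ge1/2-o(1)$. Finally, $d_2\ge1+4\,\mathrm{TV}^2\ge2-o(1)>e^\delta$. ∎

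Table 1 collects the exponents. Rotation strictly lowers the exponent of product quantization in every case except the plain model with $(B,d)=(2,3)$. In the offset model, passing from rotated product codebooks to general additive codebooks does not lower it further.

| Index | Plain model | Offset model |
|---|---|---|
| Any type, certified by (1) | $D/B$ | $D/B$ |
| Product, $B=2$ | $(3D-2)/8$ | $3D/8$ |
| Product, $B=3$ | $D/3-1/4$ | $D/3$ |
| Product, $B\ge4$ | $D/B$ | $D/B$ |
| Rotated product or additive | between $\frac{D-1}{B+1}$ and $\frac D{B+1}$ | $\frac D{B+1}$ |

*Table 1: Exponent of $R$ in the codebook size needed for constant divergence, under the assumptions of Theorem 4, part 2.*

## 6 Conclusion

We have bounded how far the MIDX guarantee can be improved for worst-case embeddings and queries in fixed dimension. With product quantization and four or more codebooks, no learning rule improves its exponent. With a rotation and free assignments, it improves by the equivalent of one codebook. In the offset model this is optimal among all additive quantizers, up to logarithms.

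The additive and rotated exponents in the plain model remain open within an interval of length $1/(B+1)$. Our constants depend on $D$, so the results do not predict gains for small codebooks in high dimension. They also do not settle the divergence averaged over a query distribution, or whether greedy residual encoding attains the upper bound.

## Appendix A. Summary of Notations

| Notation | Description |
|---|---|
| $N,\ R$ | Number of classes; bound on the query norm |
| $B,\ K$ | Number of codebooks; codewords per codebook |
| $D,\ d$ | Embedding dimension; block dimension $D/B$ |
| $n,\ r$ | $n=D$ (plain) or $D+1$ (offset); $r=n-1$ |
| $g_i$ | Gap between the largest logit and that of class $i$ |
| $\xi,\ H$ | Gradient and Hessian of the barrier |
| $E_j,\ \mathcal J$ | Tolerance ellipsoid; set of representatives |
| $\lambda_I$ | $\det((H^{-1})_{II})^{-1/2}$ |
| $\Lambda,\ \mu$ | Height of a family; resulting logit margin |

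## Appendix B. Proof Details

### B.1 Proofs in Section 4

**Proof of Lemma 3.** Let $X$ be the open $(\varepsilon/2)$-neighborhood of $G_0$. If $y\in E_j$, then $x_j+(y-x_j)/\rho\in\overline G$ by (F1). Distance to $G_0$ is convex and vanishes at $x_j$, so $y$ is within $\rho\varepsilon$ of $G_0$. Thus $E_j\subset X$.

Write $\lambda=\lambda_{[n]}=\sqrt{\det H}$. The ellipsoids $E_j$, $j\in\mathcal J$, are disjoint and have volumes $c\rho^n/\lambda(x_j)$. By (F1), each $\lambda_I$ varies by at most a constant factor on each of them. Hence

$$\sum_{j\in\mathcal J}\lambda_I(x_j)\le C\eta^{-n}\int_X\lambda\,\lambda_I\,dx. \tag{10}$$

Every $x\in X$ has a ball of radius $\varepsilon/2$ around it in $G$, so (F2) gives $\Vert\xi(x)\Vert\le2\nu/\varepsilon$.

Fix a nonempty $J\subseteq[n]$, and fix the coordinates of $x$ outside $J$. On this slice of $X$, the map $x_J\mapsto\xi_J$ is the gradient of a strictly convex function. It is therefore injective, with Jacobian determinant $\det H_{JJ}$. Change variables on each slice, and integrate over the remaining coordinates, which lie in $[-2,2]$. For $J=[n]$, and for arbitrary $J$ containing a coordinate $k$, this gives respectively

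$$\int_X\det H\,dx\le C\varepsilon^{-n},\qquad \int_X\frac{\det H_{JJ}}{1+|\xi_k|}\,dx\le C\varepsilon^{-(|J|-1)}\log(1/\varepsilon). \tag{11}$$

The first inequality and (10) settle the case $I=[n]$.

For $I\subsetneq[n]$, choose $k\notin I$ and put $J=I\cup\{k\}$. The matrix $((H^{-1})_{II})^{-1}$ represents the quadratic form obtained by minimizing $y^\top Hy$ over the coordinates outside $I$. Minimizing only over $y_k$, with the coordinates outside $J$ set to zero, gives a form at least as large. Comparing determinants,

$$\lambda_I^2\le\det H_{JJ}/H_{kk}.$$

By (F1), the open unit ellipsoid of $H(x)$ about $x$ lies in a ball of radius 2, so $H_{kk}\ge1/4$. By (F3), $H_{kk}\ge\xi_k^2/\nu$. Thus $H_{kk}\ge c(1+|\xi_k|)^2$, and

$$\lambda\,\lambda_I\le C\Big(\frac{\det H}{1+|\xi_k|}\Big)^{1/2}\Big(\frac{\det H_{JJ}}{1+|\xi_k|}\Big)^{1/2}.$$

Apply the Cauchy–Schwarz inequality, and then the second part of (11) to both $[n]$ and $J$. The integral in (10) is at most $C\varepsilon^{-(n-1)/2-|I|/2}\log(1/\varepsilon)$.

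The last assertion of the lemma is the first bound when $n=D$, and the second bound when $n=D+1$. ∎

**Proof of Lemma 4.** Let $Y$ count the tuples of codewords that lie in $E$, and put $p=p_{[B]}$. Then $\mathbb EY=K_1^Bp$.

Let $\sigma_S$ be the largest normalized volume of a section of $E$ with the coordinates $I_S$ fixed, and put $\sigma_{[B]}=1$. For an ellipsoid, the largest section is the central one. Its volume times that of the complementary projection is a dimensional constant times the volume of $E$. Thus $\sigma_S\le Cp/p_S$.

Tuples that share no codeword are independent. At most $K_1^{2B-|S|}$ ordered pairs of tuples share exactly the codewords of the blocks in $S$. Both members of such a pair lie in $E$ with probability at most $p\sigma_S$. Chebyshev's inequality gives

$$\Pr[Y=0]\le\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le C\sum_{S\ne\emptyset}\frac1{K_1^{|S|}p_S}.\qquad∎$$

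### B.2 Proofs in Section 5

**Proof of Lemma 6.** Put $m=2^\ell$.

*No helpers.* Take $f_j(w)=jw-2j^2$ for $0\le j<m$, on $|w|\le4m$. For $|\theta|\le1$ and $i\ne j$,

$$f_j(4j+\theta)-f_i(4j+\theta)=2(j-i)^2+\theta(j-i)\ge1. \tag{12}$$

So $4j$ is a rest point and $4j+2$ is a switch point. The length is $m$ and the height is $O(m^2)$.

*One helper.* For integers $0\le a<\sqrt m$ and $0\le b<m$, take

$$f_{a,b}(w,\omega)=-m(w-4a)^2+(-1)^ab(w-4a)-2(\omega-b)^2+mw^2+2\omega^2$$

on $|w|\le4\sqrt m$, $|\omega|\le m$. These functions are affine and have height $O(m^2)$. The last two terms are common to all classes, so we ignore them in comparisons. Order the classes by $a$, with $b$ increasing for even $a$ and decreasing for odd $a$.

Let $w=4a+\theta$ with $\theta=\pm1$, and let $\omega\in[0,m-1]$. The best class in column $a$ scores at least $-2m-1/2$. Every other column $a'$ has $|w-4a'|\ge3$, so its classes score at most $-6m$. Within column $a$, the score is $b(4\omega+(-1)^a\theta)-2b^2$, up to a common term. By (12), class $(a,b)$ leads whenever

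$$|4\omega+(-1)^a\theta-4b|\le1.$$

Thus $(4a,b)$ is a rest point of class $(a,b)$. The point $(4a,(b+b')/2)$ is a switch point from $(a,b)$ to $(a,b')$, where $b'=b+(-1)^a$. At the end of a column, $(4a+2,b)$ is a switch point from $(a,b)$ to $(a+1,b)$. The length is $m^{3/2}$.

*Two helpers.* We first build a Hilbert curve with gaps. For $t\ge0$, put

$$m_t=2^t(1+t/2),\qquad s_t=\tfrac52\,4^t-\tfrac32\,2^t\ge4^t.$$

We claim that there is a lattice path $h_0,\dots,h_{s_t}$ with unit steps, contained in $[0,m_t]^2$ and running from $(0,0)$ to $(m_t,0)$, such that

$$|i-j|\le10\Vert h_i-h_j\Vert^2\qquad\text{for all }i,j. \tag{13}$$

For $t=0$, take a single step. Given the path for $t$, put $a=m_t$ and $g=2^t\le a$. Place four squares of side $a$ in the corners of $[0,2a+g]^2$. Visit the following points in order:

$$(0,0),\ (0,a),\ (0,a+g),\ (a,a+g),\ (a+g,a+g),\ (2a+g,a+g),\ (2a+g,a),\ (2a+g,0).$$

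The first, third, fifth and seventh moves use congruent copies of the previous path inside the four squares. The other three moves are straight segments of length $g$. The new side length is $2a+g=m_{t+1}$, and the new number of steps is $4s_t+3g=s_{t+1}\le10g^2$.

We check (13) in three cases.

- Within one of the seven pieces, it holds by induction or because the piece is straight.
- For points in consecutive pieces with common endpoint $h_k$, we have $(h_i-h_k)^\top(h_j-h_k)\le0$. Thus $\Vert h_i-h_j\Vert^2\ge\Vert h_i-h_k\Vert^2+\Vert h_j-h_k\Vert^2$, and the two inequalities for the pieces add up.
- Nonconsecutive pieces are at distance at least $g$, while $|i-j|\le10g^2$.

This proves the claim. In particular, the points of the path are distinct.

Now take the first $4^\ell$ points of the path for $t=\ell$, and define

$$f_j(w,\omega)=jw-22\Vert\omega-h_j\Vert^2+22\Vert\omega\Vert^2$$

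on $|w|\le1$, $\Vert\omega\Vert_\infty\le m_\ell$. The height is $O(\ell^24^\ell)$. At $\omega=h_j$, (13) gives $f_j-f_i\ge12\Vert h_i-h_j\Vert^2\ge1$ for $i\ne j$. So $(0,h_j)$ is a rest point.

At $\omega=(h_j+h_{j+1})/2$, we have $f_{j+1}-f_j=w$. For $j'\in\{j,j+1\}$ and $i\notin\{j,j+1\}$,

$$\Vert\omega-h_i\Vert^2-\Vert\omega-h_{j'}\Vert^2=\frac{\Vert h_i-h_j\Vert^2+\Vert h_i-h_{j+1}\Vert^2-1}2\ge\frac{\Vert h_i-h_{j'}\Vert^2}2.$$

By (13), $f_{j'}-f_i\ge(11-10)\Vert h_i-h_{j'}\Vert^2\ge1$. Hence $(0,\omega)$ is a switch point. ∎
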